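# The Likelihood Gain of Walk-Summable and Convex Pairwise MRFs over the Bethe Reference Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise Markov random field (MRF) can be calibrated by adding links to the maximum spanning tree of mutual information, the *Bethe reference point*. For Gaussian models, walk-summability (WS) is imposed along the way to guarantee that belief propagation converges. We ask how much log-likelihood can be gained under this constraint. For any positive semi-definite empirical covariance with nonsingular $2\times2$ principal blocks, we prove that no WS model, on any graph, gains more than half a bit per variable. The constant is optimal: the worst case for $N$ variables is $N/2-O(\log N)$ bits. A bound of this kind holds beyond the Gaussian setting. For any data with finite first moments and no pair marginal carried by a line, an explicit tree of Laplace regressions is within $1+\log 3$ nats per variable of every MRF with convex pair potentials. In particular, each such MRF is within Kullback-Leibler divergence $(1+\log3)N$ of its own Bethe reference point. Convergence of belief propagation alone imposes no such limit: we give Gaussian models on 16 variables for which it converges and the gain is unbounded.

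**Contents.** 1 Introduction. 2 Preliminaries. 3 Half a bit per variable for Gaussian models. 4 General convex potentials. 5 Examples. 6 Conclusion.

## 1 Introduction

We consider the selection of a pairwise MRF on $N\ge2$ real variables, when the model must both fit the data and be usable with belief propagation. The best singly connected model is the Chow-Liu tree [4]. Furtlehner, Han, Lasgouttes and Martin [5] call it the Bethe reference point and improve it link by link. In the Gaussian case they can enforce walk-summability [9], the standard sufficient condition for the convergence of Gaussian belief propagation (GaBP). On road traffic data they find that the procedure then stops early, at a low likelihood, and they turn to a weaker spectral constraint (see also [10]).

This could be a defect of the greedy search, a feature of the data, or a property of the whole WS class. WS models may be fully connected, have couplings of both signs and be arbitrarily ill-conditioned, so it is not clear that their advantage over a tree is bounded, even at fixed $N$. How large can it be?

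The closest earlier results that we know of are of four kinds.

- For *attractive* Gaussian models, Lauritzen, Uhler and Zwiernik [8] build a dual feasible matrix by single-linkage clustering along the maximum spanning tree. This gives a short proof of the existence theorem of Slawski and Hein [14] for the maximum likelihood estimator. Within the attractive class, a bound of our type can be read off from the determinant of that matrix, and we borrow the idea of a certificate built by single linkage. Their matrix is in general not feasible once couplings of both signs are allowed.
- Also for attractive models, Pavez, Egilmez and Ortega [13] bound the loss due to imposing a topology, such as a tree. Their bound depends on the discarded covariance entries.
- Nikolov's rounding for determinant maximization [12], applied to a WS precision matrix, selects $N$ rank-one pair terms at a cost of half a nat per variable. The selected graph may have a loop in each component, so this does not give a comparison with trees.
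- Outside the Gaussian family, convex pair potentials are the setting of the convergence analysis of min-sum by Moallemi and Van Roy [11]. Kubjas et al. [7] study maximum likelihood with log-concave clique factors and prove existence of the estimator on chordal graphs. We know of no comparison between these models and trees.

We show that the limitation belongs to the class. If the empirical covariance is positive semi-definite, with nonsingular $2\times 2$ principal blocks, every WS model gains at most $\frac N2\log2$ nats over the Gaussian Bethe reference point (Theorem 1). This is attained up to $\frac12\log(2N)$. For arbitrary convex pair potentials, and integrable data with non-degenerate pair marginals, the gain over a suitable Laplace tree is at most $(1+\log3)N$ (Theorem 2). Neither bound involves the degree of the graph, the strength of the couplings or the smoothness of the potentials, and the data need not come from the model.

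Section 2 fixes the notation and gives a merging argument used in both proofs. Section 3 treats Gaussian models through the linear response of a dual problem. Section 4 treats general convex potentials through a volume estimate. Section 5 uses exactly solvable examples to test the constants and the hypotheses. It shows in particular that the weaker spectral constraint of [5] allows an unbounded gain, even when GaBP converges.

## 2 Preliminaries

### 2.1 Convex pairwise models and walk-summability

Let $\mathcal V=\{1,\dots,N\}$. The data are a random vector $X\in\mathbb R^N$ with law $\hat{\mathcal P}$, for instance the empirical law of a sample. The log-likelihood of a density $\mathcal P$ is
$$\mathcal L(\mathcal P)=\hat{\mathbb E}\log\mathcal P(X),$$
with natural logarithms. We call $\mathcal P$ a *convex pairwise MRF* if
$$\mathcal P(x)=\exp\Big(-\sum_{i<j}V_{ij}(x_i,x_j)\Big),\tag{2.1}$$
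where each $V_{ij}:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ is convex and lower semi-continuous. Convex single-variable terms and the normalization are absorbed in the $V_{ij}$. Each $V_{ij}$ has an affine minorant, so $\mathcal L(\mathcal P)\in[-\infty,\infty)$ is well defined when $X$ is integrable.

A Gaussian model is best centered at the empirical mean, and we always center it there. If $A$ is its precision matrix and $\hat C$ the empirical covariance, then
$$\mathcal L(A)=\tfrac12\big(\log\det A-\operatorname{Tr}(A\hat C)-N\log2\pi\big).\tag{2.2}$$
Up to an additive constant, this is half the quantity used in [5].

Let $R$ be the off-diagonal part of $A$, and $|R|$ its entrywise absolute value. The model is *walk-summable* if $W=\operatorname{Diag}(A)-|R|$ is positive definite. Such a model is of the form (2.1), a known fact [2, 9] whose proof we recall. The matrix $W^{-1}$ has nonnegative entries, so $d=W^{-1}\mathbf 1$ is a positive vector. The blocks
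$$\begin{pmatrix}|A_{ij}|\,d_j/d_i&A_{ij}\\A_{ij}&|A_{ij}|\,d_i/d_j\end{pmatrix}$$
are positive semi-definite, and subtracting them all from $A$ leaves the positive diagonal $1/d_i$. Hence $A$ is a sum of positive semi-definite matrices, each supported on a pair of indices.

As in [5], $M_{\{ij\}}$ denotes the $2\times2$ principal block of a matrix $M$ on the pair $i\neq j$.

### 2.2 The Bethe reference point

Suppose that the data have a density, with finite single and pair entropies. Among tree-structured densities, $\mathcal L$ is maximized by
$$\mathcal P_{\rm Bethe}(x)=\prod_i\hat p_i(x_i)\prod_{(ij)\in\mathcal T}\frac{\hat p_{ij}(x_i,x_j)}{\hat p_i(x_i)\hat p_j(x_j)},$$
where the $\hat p$ are the marginals and $\mathcal T$ is a maximum spanning tree of mutual information [4].

The Gaussian version $A_{\rm Bethe}$ uses the Gaussian marginals with covariances $\hat C_{\{ij\}}$, and only requires these blocks to be positive definite. Rescaling the variables preserves WS and differences of log-likelihoods. For Gaussian models we therefore assume $\hat C_{ii}=1$, and write $c_{ij}=\hat C_{ij}$. Then $\mathcal T$ is a minimum spanning tree for the lengths $1-|c_{ij}|$, and
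$$\mathcal L(A_{\rm Bethe})=-\frac N2\log(2\pi e)-\frac12\sum_{(ij)\in\mathcal T}\log(1-c_{ij}^2).\tag{2.3}$$

### 2.3 Merging clusters along the spanning tree

Suppose we are given symmetric lengths $\delta_{ij}>0$, a real function $g$ on an interval $(0,t_0]$, and a real function $\Phi_K$ on that interval for each nonempty $K\subset\mathcal V$. Assume the following.

- **(i)** $\Phi_{\{i\}}\ge g$ for all $i$.
- **(ii)** $\Phi_K-g$ is nondecreasing whenever $|K|\ge2$.
- **(iii)** $\Phi_{K\cup K'}(t)\ge\Phi_K(t)+\Phi_{K'}(t)$ whenever $K,K'$ are disjoint and $t\le\delta_{ij}$ for all $i\in K$, $j\in K'$.

Then, for any minimum spanning tree $\mathcal T_K$ of $K$ and any $t\le t_0$,
$$\Phi_K(t)\ \ge\ g(t)+\sum_{(ij)\in\mathcal T_K}g\big(\min(\delta_{ij},t)\big).\tag{2.4}$$

We prove this by induction on $|K|$, the first case being (i). Remove a longest link of $\mathcal T_K$, of length $\delta$, and put $s=\min(\delta,t)$. The two remaining subtrees are minimum spanning trees of their vertex sets $K'$ and $K''$. Every pair joining $K'$ to $K''$ has length at least $\delta$. By (ii) and (iii),
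$$\Phi_K(t)\ge g(t)-g(s)+\Phi_{K'}(s)+\Phi_{K''}(s).$$
The induction hypothesis now gives (2.4), because $\min(\delta_{ij},s)=\min(\delta_{ij},t)$ on the remaining links.

In both applications, (i) and (iii) are immediate and the work lies in (ii).

## 3 Half a bit per variable for Gaussian models

In this section $\hat C$ is positive semi-definite, with unit diagonal and $|c_{ij}|<1$ for $i\ne j$. We set $\delta_{ij}=1-|c_{ij}|$, which is the smallest eigenvalue of $\hat C_{\{ij\}}$.

### 3.1 A dual problem with a spectral cutoff

Call a positive definite matrix $\Sigma$, indexed by $K\subset\mathcal V$, *admissible* if
$$\Sigma_{\{ij\}}\preceq\hat C_{\{ij\}}\qquad\text{for all }i\ne j\text{ in }K.$$
Let $\Sigma$ be admissible on $\mathcal V$ and let $A$ be WS. The decomposition of Section 2.1 gives $\operatorname{Tr}(A\hat C)\ge\operatorname{Tr}(A\Sigma)$. Since $\log\det(A\Sigma)\le\operatorname{Tr}(A\Sigma)-N$, we obtain
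$$\mathcal L(A)\le-\frac N2\log(2\pi e)-\frac12\log\det\Sigma.\tag{3.1}$$
We therefore look for an admissible matrix with a large determinant. For $t>0$, define
$$\Phi_K(t)=\max\{\log\det\Sigma:\ \Sigma\text{ admissible on }K,\ \Sigma\preceq tI\}.\tag{3.2}$$
A small multiple of $I$ is strictly feasible, and the maximum is attained by compactness. The constraints are jointly convex in $(\Sigma,t)$. So $\Phi_K$ is concave, and hence locally Lipschitz, on $(0,\infty)$.

For a single variable, $\Phi_{\{i\}}(t)=\log t$. Property (iii) follows by taking the direct sum of the optimal matrices for $K$ and $K'$. Indeed, on a pair joining the two sets, its block is diagonal with entries at most $t\le\delta_{ij}$.

### 3.2 Linear response to the cutoff

Fix $K$ with $n=|K|\ge2$, and a point $t\in(0,1)$ at which $\Phi_K$ is differentiable. In this subsection all matrices, including $\hat C$, are indexed by $K$. We seek a lower bound, depending on $t$ alone, for the response
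$$m=t\,\Phi_K'(t).$$
The bound will be less than $1$, so we may assume $m<1$.

**Optimality conditions.** Let $\Sigma$ be optimal in (3.2). By strict feasibility, Lagrange multipliers exist [3, §5.9]. They are positive semi-definite matrices $M$ and $\Lambda^{ij}$, the latter supported on $\{i,j\}$, such that
$$\Sigma^{-1}=M+B,\qquad B=\sum_{i<j}\Lambda^{ij},$$
$$\operatorname{Tr}\big(M(tI-\Sigma)\big)=0,\qquad\operatorname{Tr}\big(\Lambda^{ij}(\hat C-\Sigma)\big)=0.$$
Moreover $\operatorname{Tr}M$ is a supergradient of $\Phi_K$ at $t$, so that $m=t\operatorname{Tr}M=\operatorname{Tr}(M\Sigma)\ge0$.

Diagonalizing each $\Lambda^{ij}$, write $B=\sum_av_av_a^T$, where $v_a\ne0$ is supported in the corresponding pair $e_a$. The block of $\hat C-\Sigma$ on $e_a$ is positive semi-definite, so the last optimality condition puts $v_a$ in its kernel:
$$(\hat Cv_a)_i=(\Sigma v_a)_i\qquad\text{for }i\in e_a.\tag{3.3}$$
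We attach to each term the weight $p_a=v_a^T\Sigma v_a=v_a^T\hat Cv_a>0$. The total weight is
$$P=\sum_ap_a=\operatorname{Tr}(B\hat C)=\operatorname{Tr}(B\Sigma)=n-m.$$
Finally, since $t\Sigma^{-1}\succeq I$, every test matrix $0\preceq Q\preceq I$ gives
$$m\ \ge\ t\operatorname{Tr}(MQ)\ \ge\ \operatorname{Tr}Q-t\operatorname{Tr}(BQ).\tag{3.4}$$

We use two test matrices. Let $\lambda\in[1,n]$ be the largest eigenvalue of $\hat C$, and put
$$q=\frac{n-\lambda+t}{n}\in(0,1).$$
The first test is effective when $q$ is large. The second is effective when $q$ is small, which forces $\hat C$ to be close to rank one.

**First test.** Taking $Q=\hat C/\lambda$ in (3.4) gives $m\lambda\ge n-t(n-m)$, that is,
$$m\ge\frac{1-t}{1-q}.\tag{3.5}$$

**A bound on the trace.** The matrix $D=\hat C-\Sigma$ satisfies $D_{ii}\ge0$ and $D_{ij}^2\le D_{ii}D_{jj}$. Its Frobenius norm, and hence its largest eigenvalue, is therefore at most $\operatorname{Tr}D=n-\operatorname{Tr}\Sigma$. As $\Sigma\preceq tI$, we get $\lambda\le t+n-\operatorname{Tr}\Sigma$, or
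$$\operatorname{Tr}\Sigma\le nq.\tag{3.6}$$

**Assigning the weights to the variables.** For $S\subset K$, let $B_S=\sum_{a:\,e_a\subset S}v_av_a^T$. This matrix has rank at most $|S|$, and $B_S\preceq\Sigma^{-1}$. Hence
$$\sum_{a:\,e_a\subset S}p_a=\operatorname{Tr}\big(\Sigma^{1/2}B_S\Sigma^{1/2}\big)\le|S|.$$
This is Hall's condition for sending each weight $p_a$ to the two ends of $e_a$, with capacity $1$ at each variable. By the max-flow min-cut theorem there are numbers $p_{ai}\ge0$, for $i\in e_a$, with
$$\sum_{i\in e_a}p_{ai}=p_a,\qquad \pi_i:=\sum_{a:\,e_a\ni i}p_{ai}\le1.$$
The unused capacity is $\sum_i(1-\pi_i)=n-P=m$.

**Second test.** We now show that
$$m\ge1-4tq.\tag{3.7}$$
For $q\ge1/4$ this follows from (3.5), so assume $q<1/4$.

Write $\hat C$ as the Gram matrix of unit vectors $\xi_i$. Let $\omega$ be a unit eigenvector of $\sum_i\xi_i\xi_i^T$ for the eigenvalue $\lambda$, and set $w_i=\langle\omega,\xi_i\rangle$. Then $w_i^2\le1$ and $\sum_iw_i^2=\lambda$. The vectors
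$$z_a=p_a^{-1/2}\sum_i(v_a)_i\,\xi_i$$
have unit length, and the quantity to be bounded is
$$E=w^TBw=\sum_ap_a\langle\omega,z_a\rangle^2.$$
For $i\in e_a$, equation (3.3) and the Cauchy-Schwarz inequality for $\Sigma$ give
$$\langle\xi_i,z_a\rangle^2=\frac{(\Sigma v_a)_i^2}{p_a}\le\Sigma_{ii}.$$
The largest eigenvalue of $\omega\omega^T-z_az_a^T$ is $\sqrt{1-\langle\omega,z_a\rangle^2}$. Evaluating this quadratic form at $\xi_i$, we find
$$w_i^2-\Sigma_{ii}\le\sqrt{1-\langle\omega,z_a\rangle^2}\qquad\text{for }i\in e_a.$$
Multiply by $p_{ai}$, sum, and apply Cauchy-Schwarz to the right-hand side:
$$\sum_i\pi_i(w_i^2-\Sigma_{ii})\le\sqrt{P(P-E)}.$$
The left-hand side is at least $\lambda-m-\operatorname{Tr}\Sigma$. By (3.6) and $\lambda\ge n(1-q)$, it is thus at least $P-2nq$. This number is positive, since $2nq<n/2\le n-1<P$. Squaring and using $P\le n$,
$$E\le4nq-\frac{4n^2q^2}{P}\le4nq(1-q)\le4q\lambda.$$
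The choice $Q=ww^T/\lambda$ in (3.4) now gives (3.7).

**Combining the two tests.** Parametrize the cutoff by
$$t=\frac{u(1+u)}2,\qquad u\in(0,1],$$
so that $1-t=(1-u)(2+u)/2$. If $q\le\frac{u}{2(1+u)}$, then $4tq\le u^2$ and we use (3.7). Otherwise $1-q\le\frac{2+u}{2(1+u)}$ and we use (3.5). In both cases
$$t\,\Phi_K'(t)\ge1-u^2.\tag{3.8}$$

### 3.3 Integration along the tree

With the same parametrization, define on $(0,1]$
$$g(t)=\log\frac u2+u-u^2.$$
We have $dg/du=(1-u)(1+2u)/u$ and $dt/du=(1+2u)/2$, so that $t\,g'(t)=1-u^2$. Inequality (3.8) holds almost everywhere and $\Phi_K$ is locally Lipschitz. This proves (ii). The function $\log t-g(t)$ is nondecreasing and tends to $0$ as $t\to0$, which proves (i).

It remains to compare $g$ with the terms of (2.3). Since $(1+u)^2\ge4u$,
$$t\Big(1-\frac t2\Big)=\frac u2\Big(1+u-\frac{u(1+u)^2}4\Big)\le\frac u2\,(1+u-u^2)\le e^{g(t)}.$$
At $t=\delta_{ij}$ the left-hand side equals $(1-c_{ij}^2)/2$. Also $e^{g(1)}=1/2$. Applying (2.4) with $K=\mathcal V$ and $t=1$, we obtain an admissible $\Sigma$ with
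$$\det\Sigma\ \ge\ 2^{-N}\prod_{(ij)\in\mathcal T}(1-c_{ij}^2).\tag{3.9}$$

The same certificate applies to non-quadratic potentials when all pair marginals of the data are Gaussian. Let $Y$ be Gaussian, with the mean of $X$ and covariance $\Sigma$. By admissibility, $(X_i,X_j)$ has the law of $(Y_i,Y_j)$ plus an independent centered Gaussian vector. Jensen's inequality gives $\mathbb EV_{ij}(Y_i,Y_j)\le\hat{\mathbb E}V_{ij}(X_i,X_j)$. For every $\mathcal P$ of the form (2.1), therefore,
$$\mathcal L(\mathcal P)\le\mathbb E\log\mathcal P(Y)\le-h(Y),$$
where $h$ is the differential entropy. The last quantity is the right-hand side of (3.1).

Collecting (2.3), (3.1) and (3.9), we have proved the following.

**Theorem 1.** *Let $\hat C$ be positive semi-definite, with nonsingular $2\times2$ principal blocks. Every walk-summable precision matrix $A$ satisfies*
$$\mathcal L(A)\le\mathcal L(A_{\rm Bethe})+\frac N2\log2.$$
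*If the data have covariance $\hat C$ and Gaussian pair marginals, the same bound holds for every convex pairwise MRF.*

We may take the model itself as the data. For a correlation matrix $C$ with walk-summable inverse, and a maximum spanning tree $\mathcal T$ of the $|C_{ij}|$, this gives
$$2^{-N}\prod_{(ij)\in\mathcal T}(1-C_{ij}^2)\ \le\ \det C\ \le\ \prod_{(ij)\in\mathcal T}(1-C_{ij}^2).$$
The upper bound is classical and expresses the nonnegativity of the Kullback-Leibler divergence.

In the normalization of [5], the gain is at most $N\log2$. For the two data sets studied there, with $N=60$ and $N=1000$, no search among WS models can gain as much as $42$ and $694$ respectively, however many links it adds.

## 4 General convex potentials

We now assume only that $X$ is integrable and that no pair $(X_i,X_j)$, $i\ne j$, is carried by a line. The standard deviation is replaced by the seminorm
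$$\|U\|=\min_{c\in\mathbb R}\hat{\mathbb E}|U-c|.$$
After rescaling the variables, we may assume $\|X_i\|=1$ for all $i$.

### 4.1 A Laplace reference tree

Let $\mathcal T$ be a minimum spanning tree for the lengths
$$\delta_{ij}=\min_{|a|+|b|=1}\|aX_i+bX_j\|\in(0,1].$$
Root it anywhere. For a vertex $j$ with parent $i(j)$, let $(b_j,c_j)$ solve the least absolute deviation regression
$$\theta_j=\min_{b,c}\hat{\mathbb E}\,|X_j-bX_{i(j)}-c|>0.$$
At the root, omit the regressor, so that $c_j$ is a median and $\theta_j=1$. The density
$$\mathcal P_{\rm Lap}(x)=\prod_j\frac1{2\theta_j}\exp\Big(-\frac{|x_j-b_jx_{i(j)}-c_j|}{\theta_j}\Big)\tag{4.1}$$
is a tree-structured convex pairwise MRF, computed from the pair marginals alone. Its log-likelihood is
$$\mathcal L(\mathcal P_{\rm Lap})=-\sum_j\log(2e\theta_j).\tag{4.2}$$

The residuals $\theta_j$ are controlled by the lengths. Let $i=i(j)$ and let $(a,b)$ attain $\delta_{ij}$. The triangle inequality gives $|a|-|b|\le\delta_{ij}$, so $|b|\ge(1-\delta_{ij})/2$. Since $|b|\,\theta_j\le\delta_{ij}$ and $\theta_j\le1$, it follows that
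$$\theta_j\le\frac{2s}{1-s},\qquad s=\min\big(\delta_{ij},\tfrac13\big).\tag{4.3}$$

### 4.2 From likelihood to volume

The role of the admissible matrices is now played by the symmetric convex bodies
$$\mathcal B_K(t)=\Big\{y\in[-t,t]^K:\ |ay_i+by_j|\le\|aX_i+bX_j\|\ \text{ for all }i\ne j\text{ in }K,\ a,b\in\mathbb R\Big\}.$$
Their connection with the likelihood rests on the familiar relation between zonoids and convex order [6], used one pair at a time.

Let $\mu=\hat{\mathbb E}X$ and $y\in\mathcal B_{\mathcal V}(t)$, and fix a pair $i<j$. The linear form
$$aX_i+bX_j+c\ \longmapsto\ ay_i+by_j$$
has norm at most $1$ on a subspace of $L^1(\hat{\mathcal P})$. By the Hahn-Banach theorem there is a function $\varphi$ with
$$|\varphi|\le1,\qquad\hat{\mathbb E}\varphi=0,\qquad\hat{\mathbb E}(\varphi X_i)=y_i,\qquad\hat{\mathbb E}(\varphi X_j)=y_j.$$
Thus $1\pm\varphi$ are probability densities with respect to $\hat{\mathcal P}$, under which $(X_i,X_j)$ has mean $(\mu_i\pm y_i,\mu_j\pm y_j)$. Applying Jensen's inequality to each and adding,
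$$V_{ij}(\mu_i+y_i,\mu_j+y_j)+V_{ij}(\mu_i-y_i,\mu_j-y_j)\le2\,\hat{\mathbb E}V_{ij}(X_i,X_j).$$
Summing over the pairs, every convex pairwise MRF satisfies
$$e^{\mathcal L(\mathcal P)}\le\sqrt{\mathcal P(\mu+y)\,\mathcal P(\mu-y)}\qquad\text{for all }y\in\mathcal B_{\mathcal V}(t).$$
The integral of the right-hand side over $y$ is at most $1$, by Cauchy-Schwarz. Hence
$$\mathcal L(\mathcal P)\le-\log\operatorname{vol}\mathcal B_{\mathcal V}(t).\tag{4.4}$$

### 4.3 Growth of the volume

We apply Section 2.3 on $(0,1/3]$, with
$$\Phi_K(t)=\log\frac{\operatorname{vol}\mathcal B_K(t)}{\big(2(1-t)\big)^{|K|}},\qquad g(t)=\log\frac t{1-t}.$$
Property (i) holds with equality. So does (iii), because a pair with $t\le\delta_{ij}$ imposes no constraint inside the cube:
$$|ay_i+by_j|\le t\,(|a|+|b|)\le\|aX_i+bX_j\|.$$

For (ii), fix $k\in K$. By Hahn-Banach there is a linear form $f$ with $|f(U)|\le\|U\|$ and $f(X_k)=1$. The vector $w=(f(X_i))_{i\in K}$ belongs to $\mathcal B_K(1)$ and has $w_k=1$. Given $s<t$, put $\eta=(t-s)/(1-s)$, so that $(1-\eta)s+\eta=t$. By convexity,
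$$(1-\eta)\,\mathcal B_K(s)+\eta\,[-w,w]\ \subset\ \mathcal B_K(t).$$
Along any chord of $(1-\eta)\mathcal B_K(s)$ parallel to $w$, the coordinate $y_k$ varies by at most $2(1-\eta)s$. Adding the segment $\eta[-w,w]$ increases this variation by $2\eta$. Each chord is therefore lengthened by a factor of at least $t/((1-\eta)s)$. Since $1-\eta=(1-t)/(1-s)$, Fubini's theorem gives
$$\operatorname{vol}\mathcal B_K(t)\ \ge\ \Big(\frac{1-t}{1-s}\Big)^{|K|-1}\frac ts\,\operatorname{vol}\mathcal B_K(s).$$
This is exactly (ii).

Now use (2.4) at $t=1/3$. By (4.3), the link joining $j$ to its parent contributes at least $\log(\theta_j/2)$. The extra term $g(1/3)=\log(1/2)$ is the same quantity for the root. Therefore
$$\operatorname{vol}\mathcal B_{\mathcal V}(1/3)\ \ge\ \Big(\frac43\Big)^N\prod_j\frac{\theta_j}2=\prod_j\frac{2\theta_j}3.$$
With (4.2) and (4.4), this bounds the gain over $\mathcal P_{\rm Lap}$ by $N\log(3e)$.

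A convex pairwise MRF is a log-concave density. It thus has finite moments, finite entropies and non-degenerate pair marginals, and may itself be taken as the data. Its Bethe reference point is then at least as good as the tree (4.1). We have proved the following.

**Theorem 2.** *Let the data have finite first moments and no pair marginal carried by a line. Every convex pairwise MRF $\mathcal P$ satisfies*
$$\mathcal L(\mathcal P)\le\mathcal L(\mathcal P_{\rm Lap})+(1+\log3)\,N.$$
*In particular, if $\mathcal P$ is a convex pairwise MRF and $\mathcal P_{\rm Bethe}$ is built from its own marginals, then*
$$D_{KL}(\mathcal P\,\|\,\mathcal P_{\rm Bethe})\le(1+\log3)\,N.$$

## 5 Examples

In this section $J$ denotes a square matrix of ones.

**Half a bit is optimal.** Let $\hat C=(1-c)I+cJ$ with $0<c<1$. Its inverse has negative off-diagonal entries, so it is WS. The gain of this exact model over the tree is
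$$\frac12\log\frac{(1-c^2)^{N-1}}{(1-c)^{N-1}\big(1+(N-1)c\big)}\ \xrightarrow[c\to1]{}\ \frac N2\log2-\frac12\log(2N).$$
The supremum of the gain in Theorem 1 is therefore $\frac N2\log2-O(\log N)$.

**Non-Gaussian models can gain more.** Let $\mathcal P$ be uniform on
$$\{x:\ |x_1|\le L,\ |x_i-x_j|\le1\text{ for all }i,j\},$$
which is a convex pairwise MRF, and let $X$ have this law. Then $X_1$ is uniform and independent of the differences. Split the domain according to the index $k$ of the smallest coordinate. In each piece, the $N-1$ differences $x_j-x_k$ fill a unit cube. Hence $h(X)=\log(2LN)$.

Given $k\notin\{i,j\}$, the difference $X_j-X_i$ is triangular on $[-1,1]$, with entropy $1/2$. Given $k\in\{i,j\}$, it is uniform on $[-1,1]$, with entropy $\log 2$. So $h(X_j-X_i)\ge1/2$. We also have $h(X_i\mid X_j-X_i)\ge\log2L$ and $h(X_i)\le\log(2L+2)$. The chain rule then gives $h(X_j\mid X_i)\ge1/2-1/L$. Rooting the Bethe tree at vertex $1$, we find
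$$D_{KL}(\mathcal P\,\|\,\mathcal P_{\rm Bethe})\ge(N-1)\Big(\frac12-\frac1L\Big)-\log N.$$
The best constant in the second statement of Theorem 2 thus lies between $1/2$ and $1+\log3$. It is strictly larger than the Gaussian constant $\frac12\log2\approx0.347$.

**The pair statistics must be jointly realizable.** When each pair is observed separately, $\hat C$ may be indefinite, and Theorem 1 can then fail. Take $N=3$ and $c_{ij}=-c$ for all pairs. The matrix $A=(I+J)/(2(1-c))$ is a limit of WS matrices, and $\operatorname{Tr}(A\hat C)=3$. Its gain, computed from (2.2), is
$$\frac12\log\frac{(1+c)^2}{2(1-c)},$$
which diverges as $c\to1$. Positive semi-definiteness restricts $c$ to $c\le1/2$. It is this hypothesis that controls frustrated loops.

**Unbounded gain with convergent GaBP.** The weaker constraint proposed in [5] is $\rho(R')<1$, where $R'_{ij}=R_{ij}/\sqrt{A_{ii}A_{jj}}$ and $\rho$ is the spectral radius.

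Let $S_4$ be the signed adjacency matrix of a 4-cycle with exactly one negative link, so that $S_4^2=2I$. Replace each vertex by a group of four, setting $S=S_4\otimes J$ with $J$ of size 4. This is a signed adjacency matrix of an 8-regular graph on 16 vertices. Its eigenvalues are $\pm4\sqrt2$, each twice, and $0$. For $0<\varepsilon<1$, let
$$A=I-rS,\qquad r=\sqrt{(1-\varepsilon)/32}.$$
Then $A$ is positive definite, $\rho(R')=\sqrt{1-\varepsilon}<1$ and $\det A=\varepsilon^2$. From $S^2=8\,I\otimes J$ and $S^3=32S$, we get
$$\varepsilon A^{-1}=\varepsilon I+\frac{1-\varepsilon}4\,I\otimes J+rS.$$

Take this model as the data. Its correlation matrix has determinant $\varepsilon^{14}\big(4/(1+3\varepsilon)\big)^{16}$. Within a group, $c_{ij}=(1-\varepsilon)/(1+3\varepsilon)$, so $1-c_{ij}^2\ge\varepsilon$. Between groups, $1-c_{ij}^2\ge1/2$. At most 12 of the 15 links of a spanning tree lie within groups. Hence
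$$\mathcal L(A)-\mathcal L(A_{\rm Bethe})\ \ge\ \frac12\log\frac{2^{-15}\varepsilon^{12}}{4^{16}\varepsilon^{14}}=\log\frac1\varepsilon-\frac{47}2\log2.\tag{5.1}$$

Now run GaBP on $\exp(-\frac12x^TAx+b^Tx)$, for any $b$, with parallel updates from constant initial messages. All messages keep the same quadratic coefficient, and can be written $\exp(\frac12r\beta x_j^2+\nu_{i\to j}x_j)$. Starting from $\beta=0$ and $\nu=0$, the updates are
$$\beta\leftarrow\frac1{1/r-7\beta},\qquad\nu_{i\to j}\leftarrow\beta\,S_{ij}\Big(b_i+\sum_{k\in\partial i\setminus j}\nu_{k\to i}\Big),$$
where the second uses the new value of $\beta$ and $\partial i$ is the set of neighbors of $i$.

Put $\beta_0=1/(2\sqrt2+1)$. Since $1/\beta_0+7\beta_0=4\sqrt2<1/r$, the first update is an increasing map from $[0,\beta_0]$ into $[0,\beta_0)$. So $\beta$ increases to a limit $\beta_\infty<\beta_0$. The precisions $1-8r\beta$ of the beliefs stay positive.

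The second update is affine, with linear part $\beta H$, where $(H\nu)_{i\to j}=S_{ij}\sum_{k\in\partial i\setminus j}\nu_{k\to i}$. We bound $\rho(H)$ by the usual Ihara-Bass computation [1]. Suppose $H\nu=\zeta\nu$ with $\nu\ne0$ and $|\zeta|>1$, and set $U_i=\sum_{k\in\partial i}\nu_{k\to i}$. The equations for $i\to j$ and $j\to i$ give
$$(\zeta^2-1)\,\nu_{i\to j}=\zeta S_{ij}U_i-U_j.$$
Thus $U\ne0$, and summing over $i\in\partial j$ yields $SU=(\zeta+7/\zeta)U$. The eigenvalues of $S$ leave only $|\zeta|\in\{2\sqrt2-1,\sqrt7,2\sqrt2+1\}$. It follows that $\beta_\infty\,\rho(H)<1$. In a suitable norm, the updates of $\nu$ are then uniform contractions with converging coefficients, so $\nu$ converges.

Together with (5.1) and Theorem 1, this proves the following.

**Theorem 3.** *For every $G>0$ there is a Gaussian model on 16 variables with $\rho(R')<1$, on which parallel GaBP from constant initial messages converges for all local fields, and whose Kullback-Leibler divergence $D_{KL}(\,\cdot\,\|\,\mathcal P)$ to every convex pairwise MRF $\mathcal P$ exceeds $G$. This includes every walk-summable $\mathcal P$.*

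Being Gaussian, these models are pairwise and log-concave. So in Theorem 2, convexity of each pair potential cannot be weakened to convexity of their sum.

## 6 Conclusion

For a positive semi-definite covariance with non-degenerate pairs, the Bethe reference point is already within half a bit per variable of the best walk-summable model, and no smaller constant is valid in all dimensions. A bound of the same kind holds for all convex pair potentials. If the data lie much further than this from a tree, no improvement of the search will close the gap within these classes. Relaxing walk-summability, as was done empirically in [5], is then necessary, and Theorem 3 shows that it can bring an unbounded gain while GaBP still converges.

Two quantitative questions remain open. One is the optimal constant for general convex potentials, which we have placed between $1/2$ and $1+\log3$. The other is the exact Gaussian worst case at finite $N$, which we have determined up to $\frac12\log(2N)$.

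## References

[1] H. Bass. The Ihara-Selberg zeta function of a tree lattice. *Internat. J. Math.* 3 (1992).

[2] E. G. Boman, D. Chen, O. Parekh and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405 (2005).

[3] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[4] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14 (1968).

[5] C. Furtlehner, Y. Han, J.-M. Lasgouttes and V. Martin. Pairwise MRF calibration by perturbation of the Bethe reference point. arXiv:1210.5338.

[6] G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli* 4 (1998).

[7] K. Kubjas, O. Kuznetsova, E. Robeva, P. Semnani and L. Sodomaco. Log-concave density estimation in undirected graphical models. arXiv:2206.05227.

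[8] S. Lauritzen, C. Uhler and P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *Ann. Statist.* 47 (2019). arXiv:1702.04031.

[9] D. M. Malioutov, J. K. Johnson and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7 (2006), 2031–2064.

[10] V. Martin, C. Furtlehner, Y. Han and J.-M. Lasgouttes. GMRF estimation under topological and spectral constraints. In *ECML PKDD*, 2014.

[11] C. C. Moallemi and B. Van Roy. Convergence of min-sum message-passing for convex optimization. *IEEE Trans. Inform. Theory* 56 (2010).

[12] A. Nikolov. Randomized rounding for the largest simplex problem. In *STOC*, 2015. arXiv:1412.0036.

[13] E. Pavez, H. E. Egilmez and A. Ortega. Learning graphs with monotone topology properties and multiple connected components. arXiv:1705.10934.

[14] M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. arXiv:1404.6640.
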